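\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tp}{\mathtt{top}}
\newcommand{\eps}{\varepsilon}

\title{\bf Group-Fair Facility Assignment:\\ Exact Distortion, and Clustering Beyond the Median Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Voudouris (2026) bounded the distortion of metric facility assignment when the agents form $k$ unknown groups. We improve these bounds for both objectives studied there. For Max-of-Sum, the known guarantees are $\rho k$ with full information and $2\rho k+1$ with ordinal information, where $\rho$ is the ratio of an algorithm for minimizing total distance. For general clustering instances, polynomial time forces $\rho\ge1+2/e$ unless $\mathrm P=\mathrm{NP}$. We bypass this barrier: for every fixed $\eps>0$, we give randomized polynomial-time clustering algorithms with expected distortion $(9/8+\eps)k+O(\eps^{-2})$ and $(9/4+\eps)k+O(\eps^{-2})$, respectively. No algorithm can beat $k$ and $2k+1$. For Sum-of-Max with affinity $\alpha$, we show that the optimal deterministic distortion of matching and clustering is exactly $\kappa=(1+\alpha)(k-1)+1$ with full information and $2\kappa+1$ with ordinal information. The matching algorithms run in polynomial time. For deterministic polynomial-time clustering, assuming $\mathrm P\ne\mathrm{NP}$, the corresponding values are $2\kappa+O(1)$ and $4\kappa+O(1)$.

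\medskip\noindent{\bf Keywords:} Distortion; Unknown groups; Clustering; Local search
\end{abstract}

\section{Introduction}

We work in the model of Voudouris~\cite{V}. A set $N$ of $n$ agents and a set $A$ of $m$ facilities lie in a metric space with distance $d$. A partition $G$, hidden from the algorithm, divides the agents into $k\ge2$ groups of at least two agents each. The algorithm must return a feasible assignment of agents to facilities. There are two main examples.
\begin{itemize}
\item {\bf One-sided matching:} $m=n$, and the feasible assignments are the bijections.
\item {\bf Clustering:} the algorithm opens $\lambda<m$ facilities, called centers, and every agent uses a nearest one. We identify a clustering with its set of centers.
\end{itemize}
In any other assignment problem, the feasible set is arbitrary but does not depend on where the agents are.

\medskip\noindent{\bf Costs and objectives.}
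Let $x_i$ be the distance that agent $i$ travels in an assignment $X$. We use $w_i$ and $o_i$ in the same way for assignments $W$ and $O$, and write $x(S)=\sum_{i\in S}x_i$. Given an affinity $\alpha\in[0,1]$, a member $i$ of group $g$ has cost $x_i+\frac{\alpha}{|g|-1}x(g\setminus\{i\})$. The {\em Max-of-Sum} objective adds these costs within each group and takes the largest total. The {\em Sum-of-Max} objective takes the largest cost within each group and adds the results.

\medskip\noindent{\bf Information and distortion.}
A {\em full-information} algorithm sees the whole metric. An {\em ordinal-information} algorithm sees the distances between facilities and each agent's ranking of the facilities by distance. We write $\tp(i)$ for the first choice of $i$. The {\em distortion} of an algorithm is the supremum, over all instances with $k$ groups, of its objective value divided by the optimal value $\OPT$. For a randomized algorithm we use the expected value, with the metric and the groups fixed before the random choices. Running times refer to rational input data.

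\subsection{Our Contribution}

The upper bounds of~\cite{V} come from a $\rho$-approximation algorithm for minimizing either the total or the maximum distance. For Max-of-Sum they are $\rho k$ (full information) and $2\rho k+1$ (ordinal information). For Sum-of-Max they are $(1+\alpha)\rho k$ and $(1+\alpha)(2\rho k+1)$. Table~\ref{tab} compares them with ours. Throughout,
\[\kappa=(1+\alpha)(k-1)+1 .\]

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|c|c|c}
Setting & Information & From \cite{V} & Our upper bound & Lower bound\\\hline
Max-of-Sum, clustering, & full & $(1+\frac2e+\eps)k$ & $(\frac98+\eps)k+O(\eps^{-2})$ & $k$\\
polynomial time & ordinal & $(2+\frac4e+\eps)k+1$ & $(\frac94+\eps)k+O(\eps^{-2})$ & $2k+1$\\\hline
Sum-of-Max, & full & $(1+\alpha)k$ & $\kappa$ & $\kappa$\\
unlimited time & ordinal & $(1+\alpha)(2k+1)$ & $2\kappa+1$ & $2\kappa+1$\\\hline
Sum-of-Max, clustering, & full & $3(1+\alpha)k$ & $2(1+\alpha)k+1$ & $2\kappa$\\
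polynomial time & ordinal & $(1+\alpha)(4k+1)$ & $4(1+\alpha)k+1$ & $4\kappa$
\end{tabular}
\caption{The third column uses $\rho=1$ in the middle rows, and the ratios of \cite{OAI} and \cite{HS} in the others. Our algorithms in the first two rows are randomized, with $\eps$ fixed. The remaining rows concern deterministic algorithms. The middle lower bounds are for matching and clustering, and the last two assume $\mathrm P\ne\mathrm{NP}$.}\label{tab}
\end{table}

Our main result is for Max-of-Sum. Here the bounds of \cite{V} are tight when $\rho=1$, so what remains is the loss due to computation. Minimizing total distance in clustering is the $\lambda$-median problem, which is NP-hard to approximate below $1+2/e\approx1.736$~\cite{JMS}. We show that the coefficient of $k$ in the distortion is not subject to this barrier. In polynomial time we find a distribution over center sets $W$ such that, for every center set $O$,
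\[\E\sum_{i\in N}(w_i-Co_i)^+\le\Big(\frac98+\eps\Big)\,o(N),\qquad C=O(\eps^{-2}),\]
where $t^+=\max\{t,0\}$. Only the right-hand side gets multiplied by $k$ in the distortion. A variant has distortion $(3/2+\eps)k+2$, or $(3+\eps)k+5$ with ordinal information. For small $\eps$, this variant improves the first two entries of the third column for every $k\ge9$. The degree of the running time grows very quickly with $1/\eps$, and we do not close the gap between $9/8$ and $1$.

For Sum-of-Max we close the gaps left in \cite{V}. Our upper bounds $\kappa$ and $2\kappa+1$ apply to every assignment problem, are strictly smaller than the earlier ones when $\alpha>0$, and take polynomial time for matching. We also raise the ordinal lower bound for clustering from $2\kappa$ to $2\kappa+1$, and we extend all four informational lower bounds for clustering to randomized algorithms. Finally, assuming $\mathrm P\ne\mathrm{NP}$, we determine the best deterministic polynomial-time distortion for clustering up to an additive $3$ (full information) or $5$ (ordinal information).

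\subsection{Related Work}

The closest work is \cite{V}, which builds on the study of unknown groups in single-winner voting by Amanatidis et al.~\cite{AAJV}. Like \cite{V}, we handle ordinal information by moving each agent to its first choice, an idea of Anshelevich and Zhu~\cite{AZ}. Gkatzelis et al.~\cite{GKRSV} study other kinds of partial information in facility assignment.

For $\lambda$-median, ratios below $2$ were obtained in 2026~\cite{Buhai}, and a recent preprint reports the optimal ratio $1+2/e+\eps$~\cite{OAI}. Our proofs use neither result. When the agents are located on facilities, as they are after the ordinal reduction, the standard hardness bound is $1+1/e$~\cite{GK}. Even this value of $\rho$ would leave a coefficient above $2.73$ in $2\rho k+1$. If the groups are known, Max-of-Sum clustering is socially fair clustering, which has an $O(\log k/\log\log k)$-approximation~\cite{MV}. Universal clustering~\cite{GMP} also seeks centers that serve every subset of the agents well, but its benchmark is the minimum achievable regret.

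Our Max-of-Sum algorithm combines two known tools. The first is local search on a surrogate objective~\cite{Arya,CGHOS}. Lemma~\ref{lem:swap} adapts the tree swaps of Cohen-Addad et al.~\cite{CGHOS} to arbitrary monotone Lipschitz costs, with a balancing step that needs no extra centers. The second is regret matching~\cite{Blackwell,HM}. The new ingredients are the surrogate costs of Lemma~\ref{lem:adm} and the use of one learner per agent to choose them. For Sum-of-Max, the objective we minimize is a form of Halpern's cent-dian~\cite{Halpern}, and our efficient clustering algorithm is the threshold method of Hochbaum and Shmoys~\cite{HS} with a particular scanning order.

\section{Max-of-Sum}

This section is about clustering. Adding the costs within a group shows that the Max-of-Sum value of $X$ is $(1+\alpha)\max_g x(g)$ \cite[Lemma 2.1]{V}. The factor $1+\alpha$ cancels in all ratios, so we drop it.

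We begin with two lemmas. For a function $f$ and $w,y\ge0$, define
\[\Delta_f(w,y)=f(z)+f(w+y+z)-2f(w),\qquad\text{where } z=\min\{w,y\}.\]
This expression is linear in $f$, and for the identity function it is $\Delta_{\rm id}(w,y)=y+2z-w$.

\begin{lemma}\label{lem:swap}
Let $D\ge2$ be an integer and $q=2D^{4D}$. For each agent $i$ let $f_i$ be nondecreasing and $L$-Lipschitz, and put $\Psi(W)=\sum_i f_i(w_i)$. Suppose that $|W|=\lambda$ and that no exchange of at most $q$ centers lowers $\Psi(W)$ by more than $\xi\ge0$. Then every set $O$ of $\lambda$ centers satisfies
\[\sum_{i\in N}\Big(\Delta_{f_i}(w_i,o_i)+\frac{15L}{D}(w_i+o_i)\Big)\ge-3\lambda\xi .\]
\end{lemma}

\begin{proof}
Treat $W$ and $O$ as disjoint vertex sets. Draw an arc from each vertex $v$ to a nearest vertex $\pi(v)$ on the other side, and call $v$ a child of $\pi(v)$. Break ties by one fixed order on $W\times O$, so that every cycle has length two. The {\em depth} of $u\in O$ is the number of applications of $\pi^2$ that take it to a cycle. A vertex of $W$ is {\em heavy} if it has more than $D$ children. We modify the graph in three steps.
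\begin{enumerate}
\item If $u\in O$ has $b>D$ children, split them into $\lceil b/D\rceil$ blocks of size at most $D$. One block keeps pointing to $u$. Each other block points to a new copy of $u$ that has no outgoing arc.
\item Choose a uniformly random residue modulo $D$. Delete the arc leaving $u\in O$ if $\pi(u)$ is heavy or the depth of $u$ has this residue.
\item Let $Q$ consist of the original vertices of $O$ that are childless or are children of a heavy vertex. Let $\nu$ be the number of heavy vertices plus the number of copies. Mark a uniformly random $\nu$-element subset of $Q$ as {\em dropped}.
\end{enumerate}
To justify the last step, note that there are at most $|Q|/D$ heavy vertices. If $u\in O$ has $b_u$ children, then $\sum_u b_u=|O|$, so exactly $\sum_u(b_u-1)^+$ vertices of $O$ are childless. Hence there are at most $|Q|/D$ copies. It follows that $\nu\le2|Q|/D\le|Q|$, and each vertex is dropped with probability at most $2/D$.

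\medskip\noindent{\bf The exchanges.}
All in-degrees are now at most $D$. On a simple directed path, the vertices of $O$ whose outgoing arcs are used have consecutive depths that avoid the chosen residue. The path therefore has fewer than $2D$ arcs. Since out-degrees are at most one, each connected component has a vertex reachable from all its other vertices, and so has size at most $B=D^{2D}$.

Let each component close its non-heavy vertices of $W$, and open its copies and its undropped vertices of $O$. Its {\em excess} is the number of openings minus the number of closings. The excesses lie in $[-B,B]$ and, by the choice of $\nu$, sum to zero.

We partition the components into {\em bundles} of zero excess with at most $2B$ components each. A component of zero excess is its own bundle. List the others by taking a positive one when the running sum is at most zero, and a negative one otherwise. The running sums lie in $\{-B+1,\dots,B\}$, so one repeats within $2B$ steps. This gives a bundle, which we remove before repeating the argument.

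There are at most $3\lambda$ bundles, and each exchanges at most $2B^2=q$ centers. If coinciding facilities leave fewer than $\lambda$ centers, we retain some closed ones, which cannot raise $\Psi$. Apply each bundle separately to $W$. The resulting changes in $\Psi$ sum to at least $-3\lambda\xi$.

\medskip\noindent{\bf The contribution of one agent.}
Fix $i$, omit it from the notation, and let $s\in W$ and $u\in O$ be its nearest centers. Both $d(s,\pi(s))$ and $d(u,\pi(u))$ are at most $w+o$. Only a bundle that closes $s$ can increase the agent's distance, and there is at most one such bundle. It opens $\pi(s)$ or a copy, unless $\pi(s)$ is dropped. In that case $\pi(s)$, which has a child, must be the child of a heavy vertex. That vertex is never closed and lies within $2(w+o)$ of $s$. So the agent always contributes at most $2L(w+o)$.

With probability at least $1-5/D$, neither $u$ nor $\pi(s)$ is dropped and the depth of $u$ avoids the chosen residue. We claim that the contribution is then at most $\Delta_f(w,o)$. Let $z=\min\{w,o\}$.
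\begin{itemize}
\item If the bundle containing $u$ closes $s$, the contribution is at most $f(o)-f(w)$. This is at most $\Delta_f(w,o)$, because $f(o)+f(w)=f(z)+f(\max\{w,o\})$.
\item Otherwise the bundle containing $u$ contributes at most $f(z)-f(w)$. A bundle that closes $s$ opens a facility at $\pi(s)$, within distance $2w+o$ of the agent. It also leaves $\pi(u)$ open, within distance $w+2o$, since $\pi(u)$ is heavy or belongs to the component of $u$. It thus contributes at most $f(w+o+z)-f(w)$, a nonnegative quantity.
\end{itemize}
As $\Delta_f(w,o)\ge-Lw$, the expected contribution is at most $\Delta_f(w,o)+\frac5D\cdot3L(w+o)$. Summing over the agents proves the lemma.
\end{proof}

The best choice of $f_i$ depends on the unknown value $o_i$. The next lemma provides a good choice against any distribution of this value. Call a pair $(C,c)$, with $C\ge1$ and $1\le c\le2$, {\em admissible} if the following holds. For every finitely supported random variable $Y\ge0$ there is a nondecreasing $3$-Lipschitz function $\psi$ with $\psi(0)=0$, which can be evaluated in polynomial time from the distribution of $Y$, such that
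\begin{equation}\label{eq:adm}
\E\big[(w-CY)^++\Delta_\psi(w,Y)\big]\le c\,\E Y\qquad\text{for all }w\ge0 .
\end{equation}

\begin{lemma}\label{lem:adm}
The pair $(2,\frac32)$ is admissible. So is $(\gamma^{-2},\frac98+175\gamma)$ for every rational $0<\gamma\le\frac1{200}$.
\end{lemma}

\begin{proof}
{\bf The first pair.} Define $\chi(w)=\min\{w,\frac12,(1-\frac w2)^+\}$, $\chi_x(w)=x\chi(w/x)$ for $x>0$, and $\chi_0=0$. We claim that, for all $w,x,y\ge0$,
\begin{equation}\label{eq:chi}
2\min\{w,x\}-\min\{w,2x\}+\Delta_{\chi_x}(w,y)\le x/2 .
\end{equation}
The case $x=0$ is trivial, so by scaling let $x=1$. Put $z=\min\{w,y\}$ and $S=\chi(z)+\chi(w+y+z)$. Then \eqref{eq:chi} says that $S\le\frac12+w$ for $w\le\frac12$, that $S\le\frac32-w$ for $\frac12\le w\le1$, and that $S\le\frac12$ for $w\ge1$. The first bound is immediate. The other two follow from $w+y+z\ge w+2z$, which gives
\[S\le\min\{z,\tfrac12\}+(1-\tfrac w2-z)^+\le\max\{\tfrac12,\,1-\tfrac w2\}.\]

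Let $Y'$ be an independent copy of $Y$ and set $\psi(w)=w+\E\chi_{Y'}(w)$. Its slopes lie in $[\frac12,2]$. We have
\[(w-2Y)^++\Delta_{\rm id}(w,Y)=Y+2\min\{w,Y\}-\min\{w,2Y\},\]
and replacing $Y$ by $Y'$ in the last two terms preserves their expectation. Applying \eqref{eq:chi} with $x=Y'$ and $y=Y$ bounds the left side of \eqref{eq:adm} by $\E Y+\frac12\E Y'=\frac32\E Y$.

\medskip\noindent{\bf The second pair.} Let $\mu=\E Y$. If $\mu=0$, take $\psi=\rm id$. Otherwise put $\tau(s)=\Pr[Y>s]$, $p=\Pr[Y\le\gamma\mu]$ and $a=\mu/\gamma$. For $C=\gamma^{-2}$,
\begin{equation}\label{eq:split}
\E(w-CY)^+\le pw+(1-p)(w-a)^+ .
\end{equation}
We construct one function for each term on the right.

Let $h(w)=\E\min\{w,Y\}=\int_0^w\tau(s)\,ds$ and $\psi_1(w)=w+2h(w)$. Then $w+\E\Delta_{\rm id}(w,Y)=\mu+2h(w)$. Since $h$ is concave and $z=\min\{w,y\}\le w$, we have $h(w+y+z)-h(w)\le h(y+2z)-h(z)$. Thus $\Delta_h(w,y)\le h(3y)-h(w)$, and
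\begin{equation}\label{eq:p1}
w+\E\Delta_{\psi_1}(w,Y)\le\mu+2\E h(3Y)=\int_0^\infty\tau(s)\big(1+2\tau(s/3)\big)\,ds .
\end{equation}

Next let $r(t)=\min\{1,t/a\}$ and $\psi_2(w)=\int_0^w r(t)\,dt=(w-a)^++\frac a2r(w)^2$. As a function of $y$, the quantity $\Delta_{\psi_2}(w,y)$ equals $-\psi_2(w)$ at $y=0$. Its derivative is $r(y)+2r(w+2y)\le7r(w)$ for $y<w$, and $r(2w+y)\le r(3y)$ for $y>w$. Therefore
\begin{align}
(w-a)^++\E\Delta_{\psi_2}(w,Y)&\le7\mu\,r(w)-\frac a2r(w)^2+\int_0^\infty\tau(s)r(3s)\,ds\notag\\
&\le25\gamma\mu+\int_0^\infty\tau(s)r(3s)\,ds ,\label{eq:p2}
\end{align}
because the quadratic in $r(w)$ is at most $49\mu^2/(2a)$.

Take $\psi=p\psi_1+(1-p)\psi_2$, which is nondecreasing and $3$-Lipschitz. By \eqref{eq:split}--\eqref{eq:p2}, the left side of \eqref{eq:adm} is at most $25\gamma\mu+\int_0^\infty\tau(s)b(s)\,ds$, where
\[b(s)=p\big(1+2\tau(s/3)\big)+(1-p)\,r(3s).\]
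We bound $b$ on three ranges.
\begin{itemize}
\item For $s<3\gamma\mu$, we use $b(s)\le3$.
\item For $3\gamma\mu\le s<48\mu$, we have $\tau(s/3)\le1-p$. So $b(s)\le p(3-2p)+144\gamma\le\frac98+144\gamma$.
\item For $s\ge48\mu$, Markov's inequality gives $\tau(s/3)\le\frac1{16}$. So $b(s)\le\frac98$.
\end{itemize}
Since $\tau\le1$ and $\int_0^\infty\tau=\mu$, the integral is at most $(\frac98+144\gamma)\mu+6\gamma\mu$. This proves \eqref{eq:adm}. Both choices of $\psi$ are explicit piecewise quadratic functions, so they can be evaluated efficiently.
\end{proof}

\subsection{Full-Information Algorithms}

Our algorithm alternates between local search and learning. Each agent keeps a distribution over the facility that might serve it in the comparison solution, and this distribution determines its surrogate cost.

Fix an admissible pair $(C,c)$ and a rational $\eps\in(0,1]$. Compute a $6$-approximate $\lambda$-median solution $W_0$ in deterministic polynomial time~\cite{Arya}, and let $U$ be its total distance. If $U=0$, return $W_0$. Otherwise set
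\[\beta=\frac\eps8,\qquad D=\Big\lceil\frac{60}\beta\Big\rceil,\qquad M=\frac{4U}\beta,\qquad\xi=\frac{\eps U}{36(n+\lambda)},\]
and let $T$ be the least power of two with $T\ge49mM^2/\xi^2$. Let $A_i=\{u\in A:d(i,u)\le M\}$, and initialize $R_i(u)=0$ for $u\in A_i$. The algorithm {\sc RegretSwap} performs the following steps for $t=1,\dots,T$.
\begin{enumerate}
\item For each agent $i$, give $u\in A_i$ probability proportional to $R_i(u)^+$, or uniform probability if all these numbers vanish. Let $\psi_i$ satisfy \eqref{eq:adm} for the resulting distribution of $d(i,u)$. Put $f_i(w)=\psi_i(w)+\beta w$.
\item Starting from $W_0$, exchange at most $q=2D^{4D}$ centers at a time, as long as this lowers $\Psi=\sum_i f_i(w_i)$ by more than $\xi$. Call the result $W_t$ and its distances $w_i^t$.
\item For each $i$ and $u\in A_i$, compute
\[P_i^t(u)=\big(w_i^t-C\,d(i,u)\big)^++\Delta_{\psi_i}\big(w_i^t,d(i,u)\big)-c\,d(i,u).\]
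Round this number down to a multiple of $\xi$, and add the result to $R_i(u)$.
\end{enumerate}
The output is $W_t$ for a uniformly random $t$. This is the only random choice.

\begin{theorem}\label{thm:main}
For a fixed admissible pair $(C,c)$ and fixed $\eps$, {\sc RegretSwap} runs in polynomial time. For every set $O$ of $\lambda$ centers, its output $W$ satisfies
\begin{equation}\label{eq:main}
\E\sum_{i\in N}(w_i-Co_i)^+\le(c+\eps)\,o(N).
\end{equation}
Its Max-of-Sum distortion is at most $(c+\eps)k+C$. In particular, for every fixed $\eps>0$, each of the bounds
\[\Big(\frac98+\eps\Big)k+O(\eps^{-2})\qquad\text{and}\qquad\Big(\frac32+\eps\Big)k+2\]
is achieved by a randomized polynomial-time full-information clustering algorithm.
\end{theorem}

\begin{proof}
We may assume $U>0$. Each $f_i$ is $4$-Lipschitz with $f_i(0)=0$, so $\Psi(W_0)\le4U$. Every local search thus ends within $4U/\xi$ exchanges. Both this number and $T$ are polynomial, and the rounding in Step~3 keeps all bit lengths polynomial. Moreover, $f_i(w)\ge\beta w$ implies $w^t(N)\le M$ for every $t$. This already proves \eqref{eq:main} if some $o_i$ exceeds $M$. Assume from now on that the nearest center $u_i\in O$ of each agent $i$ lies in $A_i$.

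\medskip\noindent{\bf Learning.}
Fix $i$, and let $\widetilde P(u)$ be the rounded value added in round $t$. Since $w_i^t$ and $d(i,u)$ are at most $M$ and $\psi_i$ is $3$-Lipschitz, $|\widetilde P(u)|\le7M$. By \eqref{eq:adm} with $w=w_i^t$, the values of $R_i$ before the update satisfy $\sum_uR_i(u)^+\widetilde P(u)\le0$. Also $((R+P)^+)^2\le(R^++P)^2$ for all reals $R,P$. Hence $\sum_u(R_i(u)^+)^2$ grows by at most $49mM^2$ per round. At the end, $R_i(u_i)\le7M\sqrt{mT}\le\xi T$. Accounting for the rounding,
\begin{equation}\label{eq:learn}
\frac1T\sum_{t=1}^TP_i^t(u_i)\le2\xi .
\end{equation}

\noindent{\bf Local optimality.}
Apply Lemma~\ref{lem:swap} to $W_t$ with $L=4$. We have $15L/D\le\beta$ and $\Delta_{f_i}(w,y)\le\Delta_{\psi_i}(w,y)+\beta(3y-w)$. So in every round
\[\sum_i\Delta_{\psi_i}(w_i^t,o_i)\ge-4\beta\,o(N)-3\lambda\xi .\]
Sum \eqref{eq:learn} over the agents and insert this bound:
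\[\frac1T\sum_t\sum_i(w_i^t-Co_i)^+\le(c+4\beta)\,o(N)+(2n+3\lambda)\xi .\]
As $U\le6\,o(N)$, the last term is at most $\frac\eps2o(N)$. This proves \eqref{eq:main}.

\medskip\noindent{\bf Distortion.}
Let $O$ be optimal, so that $o(g)\le\OPT$ for all $g$ and $o(N)\le k\,\OPT$. For every outcome $W$,
\[\max_g w(g)\le C\cdot\OPT+\sum_{i\in N}(w_i-Co_i)^+ .\]
Taking expectations gives distortion at most $C+(c+\eps)k$. The two explicit bounds follow from Lemma~\ref{lem:adm}, using $\gamma=\eps/350$ and accuracy $\eps/2$ for the first.
\end{proof}

The lower bound $k$ of \cite{V} was proved for deterministic algorithms. It is also the right benchmark for randomized ones.

\begin{theorem}\label{thm:lb1}
Every randomized full-information clustering algorithm has Max-of-Sum distortion at least $k$.
\end{theorem}

\begin{proof}
Take a star with $m$ leaves and unit edges. Put one facility and $2k$ agents at every leaf, and let $\lambda=m-1$. The algorithm omits some leaf $j$ with probability at most $1/m$. Give each group two agents of leaf $j$, and put all remaining agents in the first group. Omitting $j$ costs $4$, while omitting another leaf costs at least $4k$. The distortion is thus at least $(1-1/m)k$, and $m$ is arbitrary.
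\end{proof}

\subsection{Ordinal-Information Algorithms}

In the {\em proxy instance}, each agent $i$ is located at $\tp(i)$. An ordinal algorithm knows this instance completely. For clustering, it selects centers in the proxy instance and sends each agent to its highest-ranked center. For other problems, it keeps the proxy assignment. Write $\widehat w_i$ and $\widehat o_i$ for the proxy distances of its solution $W$ and of any comparison solution $O$. Since $d(i,\tp(i))\le o_i$, the triangle inequality gives
\begin{equation}\label{eq:proxy}
w_i\le o_i+\widehat w_i\qquad\text{and}\qquad\widehat o_i\le2o_i .
\end{equation}

\begin{theorem}
Running {\sc RegretSwap} on the proxy instance gives Max-of-Sum distortion at most $2(c+\eps)k+2C+1$. In particular, for every fixed $\eps>0$, each of the bounds $(\frac94+\eps)k+O(\eps^{-2})$ and $(3+\eps)k+5$ is achieved by a randomized polynomial-time ordinal-information clustering algorithm.
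\end{theorem}

\begin{proof}
Let $O$ be optimal for the true instance. By \eqref{eq:proxy}, $w_i\le(1+2C)o_i+(\widehat w_i-C\widehat o_i)^+$. Apply \eqref{eq:main} in the proxy instance to obtain
\[\E\max_g w(g)\le(1+2C)\OPT+(c+\eps)\,\widehat o(N)\le\big(1+2C+2(c+\eps)k\big)\OPT .\]
The explicit bounds follow from Lemma~\ref{lem:adm} after rescaling $\eps$.
\end{proof}

\begin{theorem}
Every randomized ordinal-information clustering algorithm has Max-of-Sum distortion at least $2k+1$.
\end{theorem}

\begin{proof}
Use the star of Theorem~\ref{thm:lb1}, with every agent ranking its own leaf first. Choose $j$ and the groups as there, but place the agents of $j$ at the hub. This is consistent with their rankings. Omitting $j$ now costs $2$, while omitting another leaf costs $4k+2$. The distortion is at least $(1-1/m)(2k+1)$ for every $m$.
\end{proof}

\section{Sum-of-Max}

For a nonnegative vector $x$ and a set $S$ of at least two agents, let
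\[F_S(x)=\max_{i\in S}\Big(x_i+\frac{\alpha}{|S|-1}\,x(S\setminus\{i\})\Big).\]
The Sum-of-Max objective is $F=\sum_{g\in G}F_g$. Each $F_S$ is a maximum of linear functions with nonnegative coefficients, so $F_S$ and $F$ are monotone, homogeneous and subadditive. We compare $F$ with $F_N$, which does not depend on the groups.

\begin{lemma}\label{lem:pool}
For every partition $G$ into $k$ groups and every $x\ge0$, we have $F_N(x)\le F(x)\le\kappa F_N(x)$.
\end{lemma}

\begin{proof}
Let $M_S$ be the largest entry of $x$ in $S$, and let $b_S\le M_S$ be the mean of the entries that remain after one largest entry is removed. Since $\alpha/(|S|-1)\le1$, we have $F_S(x)=M_S+\alpha b_S$. Let $g_1$ be a group with $M_{g_1}=M_N$. Then $b_N$ is a convex combination of the numbers $b_g$ for $g\in G$ and $M_g$ for $g\ne g_1$. Consequently,
\[\min_{g}b_g\le b_N\le b_{g_1}+\sum_{g\ne g_1}M_g .\]
The right inequality and $\alpha\le1$ give $F_N(x)\le F_{g_1}(x)+\sum_{g\ne g_1}M_g\le F(x)$. By the left inequality, some group has $F_g(x)\le M_N+\alpha b_N=F_N(x)$. Each of the other $k-1$ groups has $F_g(x)\le(1+\alpha)M_N\le(1+\alpha)F_N(x)$.
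\end{proof}

\subsection{Full-Information Algorithms}

Let POOL be the problem of finding a feasible assignment that minimizes
\[F_N(x)=\Big(1-\frac\alpha{n-1}\Big)\max_i x_i+\frac\alpha{n-1}\,x(N).\]
For matching it can be solved exactly in polynomial time. For each agent--facility distance $R$, compute a minimum-weight perfect matching among the edges of length at most $R$, if one exists, and keep the candidate with the least $F_N$. When $R$ is the longest edge of an optimal matching, the candidate is no worse in either term.

\begin{theorem}\label{thm:pool}
For every facility assignment problem, a $\rho$-approximation algorithm for POOL has Sum-of-Max distortion at most $\rho\kappa$. Thus distortion $\kappa$ is always achievable, and for matching it is achievable in polynomial time.
\end{theorem}

\begin{proof}
For the output $W$ and an optimal $O$, Lemma~\ref{lem:pool} gives $F(w)\le\kappa F_N(w)\le\rho\kappa F_N(o)\le\rho\kappa F(o)$.
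\end{proof}

No deterministic algorithm for matching or clustering has distortion below $\kappa$ \cite[Theorems 3.3 and 3.4]{V}, so this bound is exact. For clustering, randomization does not help.

\begin{theorem}\label{thm:lb2}
Every randomized full-information clustering algorithm has Sum-of-Max distortion at least $\kappa$.
\end{theorem}

\begin{proof}
Take a star with unit edges and facilities at its leaves $0,1,\dots,r$, and let $\lambda=2$. Put $H$ agents at leaf $0$ and $2k-1$ agents at every other leaf. Some leaf $j\ne0$ is opened with probability at most $2/r$. Form $k-1$ groups of size two from the agents of $j$, and put everyone else in the last group. A solution without $j$ costs at least $2(1+\alpha)(k-1)+2=2\kappa$. The solution $\{0,j\}$ costs at most $2(1+2kr/H)$. Let $H\to\infty$ and then $r\to\infty$.
\end{proof}

We now turn to polynomial-time clustering.

\begin{theorem}\label{thm:eff}
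There is a deterministic polynomial-time full-information clustering algorithm with Sum-of-Max distortion at most $2(1+\alpha)k+1$. Unless $\mathrm P=\mathrm{NP}$, for fixed $k$, $\alpha$ and $\eps>0$, no such algorithm has distortion at most $2\kappa-\eps$.
\end{theorem}

\begin{proof}
Let $t_i=d(i,\tp(i))$, and let $R^*$ be the least possible maximum distance of a clustering. Given $R$, scan the agents by nondecreasing $t_i$, and select an agent if it is farther than $2R$ from all agents selected before. For $R=R^*$, no two selected agents share a center in a clustering of radius $R^*$, so at most $\lambda$ are selected. Use the least agent--facility distance $R$ for which at most $\lambda$ agents are selected. Open their first choices, and add arbitrary centers if needed. Every agent $i$ is within $2R\le2R^*$ of a selected agent $j$ with $t_j\le t_i$. Hence
\begin{equation}\label{eq:thr}
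w_i\le t_i+2R^* .
\end{equation}
For an optimal $O$ we have $t_i\le o_i$ and $R^*\le\max_io_i\le\OPT$. As $F(1,\dots,1)=(1+\alpha)k$, subadditivity gives $F(w)\le(1+2(1+\alpha)k)\OPT$.

For the lower bound, take a Set Cover instance in which every element lies in some set and the budget $\ell$ is less than the number of sets. Form two disjoint copies, and add an element $e_0$ that lies in no set. Every element and every set is a facility. The distance is $2$ between any two sets, $2$ between an element and a set containing it, and $4$ otherwise. Place $2k-1$ agents at each element, $n_0$ agents in total, and $H=\lceil8kn_0/\eps\rceil$ more at $e_0$. Let $\lambda=2\ell+2$, and let $S_e$ consist of $e$ and the sets containing it.

Suppose that the output meets every $S_e$. Then it contains $e_0$, so one copy holds at most $\ell$ centers. These yield a cover of size at most $\ell$, after each open element is replaced by a set containing it.

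Conversely, suppose that such a cover exists but the output misses some $S_e$. Form $k-1$ pairs from the $2k-1$ agents at $e$, and put everyone else in the last group. The output costs at least $4\kappa$. Opening the cover in both copies, together with $e$ and $e_0$, costs at most $2(1+n_0/H)$. Since $\kappa<2k$, the ratio exceeds $2\kappa-\eps$. An algorithm with distortion at most $2\kappa-\eps$ would therefore decide Set Cover.
\end{proof}

\subsection{Ordinal-Information Algorithms}

We again use the proxy instance.

\begin{theorem}
For every facility assignment problem, running a $\rho$-approximation algorithm for POOL on the proxy instance gives Sum-of-Max distortion at most $2\rho\kappa+1$. Thus distortion $2\kappa+1$ is always achievable with ordinal information, and for matching it is achievable in polynomial time.
\end{theorem}

\begin{proof}
Let $O$ be optimal. By \eqref{eq:proxy} and Lemma~\ref{lem:pool},
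\[F(w)\le F(o)+F(\widehat w)\le F(o)+\rho\kappa F_N(\widehat o)\le F(o)+2\rho\kappa F_N(o)\le(1+2\rho\kappa)F(o).\qedhere\]
\end{proof}

For deterministic matching algorithms, \cite[Theorem 3.6]{V} gives the lower bound $2(k-1)(1+\alpha)+3=2\kappa+1$. For clustering, the bound in \cite{V} is $2\kappa$. The next theorem closes this gap.

\begin{theorem}
Every ordinal-information clustering algorithm, deterministic or randomized, has Sum-of-Max distortion at least $2\kappa+1$.
\end{theorem}

\begin{proof}
Use the star of Theorem~\ref{thm:lb2}, with every agent ranking its own leaf first, and choose $j$ and the groups as there. Move the agents of all leaves other than $0$ and $j$ to the hub. Move the one unpaired agent of $j$ to the end of a new unit edge attached to $j$. All rankings remain consistent. A solution without $j$ now costs at least $2(1+\alpha)(k-1)+3=2\kappa+1$, while $\{0,j\}$ costs at most $1+2kr/H$. Let $H\to\infty$ and then $r\to\infty$.
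\end{proof}

\begin{theorem}
There is a deterministic polynomial-time ordinal-information clustering algorithm with Sum-of-Max distortion at most $4(1+\alpha)k+1$. Unless $\mathrm P=\mathrm{NP}$, for fixed $k$, $\alpha$ and $\eps>0$, no such algorithm has distortion at most $4\kappa-\eps$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:eff} on the proxy instance. There, every $t_i$ is zero and the optimal radius is at most $\max_i\widehat o_i\le2\,\OPT$. By \eqref{eq:thr} and \eqref{eq:proxy}, $w_i\le o_i+4\,\OPT$, and subadditivity gives the upper bound.

For the lower bound, use the same Set Cover reduction. Each agent of an element $e'$ ranks $e'$ first, then the rest of $S_{e'}$, and then all other facilities. Suppose again that a cover of size at most $\ell$ exists but the output misses $S_e$, and form the same groups. Leave the agents of $e$ and $e_0$ in place. Put the agents of every other element $e'$ at distance $1$ from all facilities in $S_{e'}$, and at distance $3$ from the rest. This agrees with the rankings. It also extends to a metric by shortest paths, since the facilities in $S_{e'}$ are pairwise at distance $2$ and all facility distances are $2$ or $4$. The output still costs at least $4\kappa$, while the comparison solution now costs at most $1+n_0/H$. The ratio exceeds $4\kappa-\eps$.
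\end{proof}

\section{Conclusion}

The two objectives respond differently to limits on computation. For Sum-of-Max, the informational bounds are now exact, and deterministic polynomial-time clustering loses a further factor that tends to $2$ as $k$ grows, unless $\mathrm P=\mathrm{NP}$. For Max-of-Sum, randomized polynomial-time clustering comes asymptotically within $9/8+\eps$ of the informational bounds, although $\lambda$-median is NP-hard to approximate that well.

The main open question is whether polynomial time allows Max-of-Sum distortion $(1+\eps)k+O_\eps(1)$. We also do not know whether a deterministic algorithm can match Theorem~\ref{thm:main}, or whether a practical running time is possible.

\end{document}
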